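\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\Sk}{\mathcal{S}}
\newcommand{\Ham}{\operatorname{Ham}}
\newcommand{\Crit}{\operatorname{Crit}}
\newcommand{\Min}{\operatorname{Min}}

\title{The Core of a Factor Graph, with Subdivisions Removed, Is an Asymptotically Optimal Reduction of the Bethe Free Energy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

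\begin{abstract}
The minima and critical points of the Bethe free energy of a factor graph can be recovered from a smaller model on its core. We determine how much further such a reduction can go. Suppose that the variables take $q$ values and that the factor graph is connected, with at least two independent cycles. Removing the subdivisions from the core leaves a model with $\kappa(q)$ parameters. We show that every continuous reduction that recovers the critical points, or just one global minimum, needs at least $(1-Cq^{-1/3})\kappa(q)$ parameters, where $C$ depends only on the largest degree in the core. The reduced problem may live on any poset, with any alphabets, and need not be a free energy. The proof constructs strictly positive factors whose global minima form a single circle with an affine hull of dimension close to $\kappa(q)$. On graphs of bounded degree and minimum degree three, this circle spans almost all the dimensions of the local polytope.
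\end{abstract}

\section{Introduction}

Approximate inference on a factor graph is commonly carried out by optimizing the Bethe free energy, whose critical points are the fixed points of Belief Propagation \cite{YFW}. With at most one cycle the critical point is unique \cite{Heskes}. With more cycles there can be many, and it is useful to shrink the model before looking for them.

Welling \cite{Welling} described moves on region graphs that preserve the free energy, and Peltre \cite{Peltre} proved uniqueness on retractable hypergraphs. Sergeant-Perthuis and Boitel \cite{SPB} showed that minima and critical points survive the retraction of a factor graph onto its core, in the sense of Stong \cite{Stong}. Montes and Sergeant-Perthuis \cite{MSP} used this to compress chemical implementations of Belief Propagation, and reported that grids do not shrink. These results give upper bounds on the size of an equivalent model. On the other side, Watanabe counted the generic complex fixed points of binary pairwise models \cite{Wcount}, proved that every such model has finitely many fixed points, and found the order of the number of variables needed to realize a surface of given genus by varying two fields \cite{Wfinite}. We know of no earlier lower bound on the number of parameters of arbitrary continuous reductions of a given factor graph.

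In this article we prove such a bound. A reduction is any scheme that encodes the Hamiltonian continuously by $k$ real numbers, solves a problem depending only on these numbers, and decodes continuously with the help of the original Hamiltonian. One can improve on the core by multiplying out chains of pairwise factors, which is elementary. Our main result, Theorem~\ref{main}, is that any further improvement saves at most a fraction $O(q^{-1/3})$ of the parameters. The estimate is uniform over factor graphs of bounded degree, so for a fixed large alphabet it applies to grids of every size.

The bound comes from a Hamiltonian with almost as many affinely independent global minima as there are parameters. We first build a circle of minima on a subgraph with two cycles, by discretizing a plane rotor. We then change the factors so that the messages compute many independent functions of the angle, with no effect on the free energy along the circle. This construction is the new ingredient. The use of the Borsuk--Ulam theorem against continuous encodings follows DeVore, Howard and Micchelli \cite{DHM}. The description of Bethe optima on regular graphs by a matrix norm is due to Galanis, \v{S}tefankovi\v{c} and Vigoda \cite{GSV}, and the link between the Hessian and linearized Belief Propagation to Watanabe and Fukumizu \cite{WF}. We also use Kronecker's substitution of powers of one indeterminate for many.

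\section{The Bethe Free Energy and the Belief Propagation algorithm}

\subsection{Hypergraphs and their free energy}

Let $\mathcal H=(I,A)$ be a finite hypergraph whose variables take values in a set $E$ with $q$ elements. Let $\A=I\sqcup A$ be its poset and $\Gamma$ the Hasse diagram, in which a variable $i$ is joined to a factor $a$ when $i\in a$. For a node $v$ we write $\partial v$ for its set of edges and $d(v)$ for its degree. \emph{Throughout, $\Gamma$ is connected and its first Betti number $\beta$ is at least $2$.}

As in \cite{SPB}, a Hamiltonian $H$ is equivalent to a family of strictly positive factors $(f_c)_{c\in\A}$. Let $\Ham$ be the vector space of Hamiltonians. The local polytope $\LL(\A)$ consists of the families $(Q_c)_{c\in\A}$ of probability distributions such that $Q_i$ is a marginal of $Q_a$ whenever $i\in a$. With $S$ the Shannon entropy, the Bethe free energy is
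\begin{equation}
BT_H(Q)=-\sum_{c\in\A}\mathbb E_{Q_c}[\ln f_c]-\sum_{a\in A}S(Q_a)+\sum_{i\in I}(d(i)-1)S(Q_i).
\end{equation}
We write $\Min(H)$ for its set of global minima and $\Crit(H)$ for its set of critical points in the relative interior $\LL(\A)^\circ$. Since the factors are positive, $\Min(H)\subseteq\Crit(H)$ \cite{YFW}. Any linear form $\ell$ in $Q$ can be added to $BT_H$ by changing the $\ln f_c$, and we denote the resulting Hamiltonian by $H+\ell$.

\subsection{Fixed points on networks}

Fix a strictly positive probability $\mu$ on $E$. We identify linear forms on $\R^E$ with vectors through $\langle u,v\rangle=\int uv\,d\mu$, and operators with their kernels relative to $\mu$.

\begin{defn}[Network]
A \emph{network} is a finite loopless multigraph with a multilinear form $T_v$ on $(\R^E)^{\partial v}$ at each node, such that filling all slots but one with positive vectors gives a positive vector. A \emph{fixed point} assigns to each directed edge a positive vector up to scale, its \emph{message}, so that the message leaving $v$ along $e$ is proportional to $T_v$ evaluated on the messages entering along the other edges. Its \emph{value} is
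\[
Z=\prod_vZ_v\Big/\prod_eZ_e,
\]
where $Z_v$ is $T_v$ evaluated on all incoming messages and $Z_e$ is the pairing of the two messages on $e$. Its \emph{nullity} is the dimension of the space of solutions of the linearized fixed point equations, modulo rescaling of messages.
\end{defn}

A Hamiltonian defines a network on $\Gamma$ by
\[
T_i\big((m_e)_e\big)=\sum_xf_i(x)\prod_em_e(x),\qquad
T_a\big((n_e)_e\big)=\int f_a(x)\prod_en_e(x_e)\,d\mu(x_e).
\]
When $f_i=\mu$ we call $i$ a \emph{copy node}. The \emph{belief} at a node $v$ is the probability distribution given by the terms of the sum $Z_v$, divided by $Z_v$. Taking beliefs is a bijection from the fixed points onto $\Crit(H)$, under which $BT_H=-\ln Z$ \cite{YFW}. Messages and beliefs are smooth functions of each other.

\begin{lem}\label{contract}
The following operations induce bijections of fixed points that preserve values and nullities.
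\begin{enumerate}
\item Contracting an edge $vw$ that has no parallel edge, and contracting $T_v$ with $T_w$ along it.
\item Deleting an edge between a copy node and a factor that does not depend on the corresponding coordinate.
\end{enumerate}
\end{lem}

\begin{proof}
In (1), the two messages on $vw$ are explicit functions of the other messages entering $v$ and $w$. Substituting them gives the equations of the contracted network, and likewise after linearization. If they are left unnormalized, then $Z_v$, $Z_w$ and $Z_{vw}$ all equal the normalizer of the new node. In (2), the message into the copy node is $1$. The opposite message $n$ is determined by the others, and enters the equations only through the scalar $\int n\,d\mu$, which cancels from $Z$.
\end{proof}

\begin{lem}[See \cite{WF}]\label{hessian}
At a critical point $Q$, the dimension of the kernel of the Hessian of $BT_H$ is at most the nullity of the corresponding fixed point.
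\end{lem}

\begin{proof}
Let $u$ be in the kernel. By Lagrange multipliers there are $\eta_e\in\R^E$ such that, modulo constants,
\[
u_a/Q_a=\sum_{e\in\partial a}\eta_e,\qquad (d(i)-1)\,u_i/Q_i=\sum_{e\in\partial i}\eta_e.
\]
For $e=ia$ put $\xi_e=u_i/Q_i-\eta_e$. Since $u_i$ is a marginal of $u_a$, we get, modulo constants,
\[
\eta_e=\sum_{e'\in\partial i\setminus e}\xi_{e'},\qquad
\xi_e=\sum_{e'\in\partial a\setminus e}\mathbb E_{Q_a}[\eta_{e'}\mid x_i].
\]
These are the linearized equations for the logarithms of the messages. Each $u_a$ has sum zero, so $u$ is a linear function of their solution $\eta$.
\end{proof}

\section{Background on cores and reductions}

\subsection{The core and the skeleton}

The linear and colinear points of $\A$ are the leaves of $\Gamma$. Deleting leaves repeatedly gives the \emph{core}, in which every degree is at least $2$.

\begin{defn}[Skeleton]
Start from the core. As long as a variable $i$ of degree $2$ is adjacent to a factor $b$ of degree $2$, merge $i$ and $b$ into the other neighbor of $i$. The resulting bipartite multigraph $\Sk$ is the \emph{skeleton}. We set
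\[
\kappa(q)=\sum_{a\text{ factor of }\Sk}q^{d(a)},
\]
with degrees taken in $\Sk$. A \emph{model} on $\Sk$ is a network with copy nodes at the variables and a positive function $f_a$ on $E^{\partial a}$ at each factor.
\end{defn}

The other neighbor of $i$ differs from $b$ because the core is not a cycle. The factors of $\Sk$ are the factors of degree at least $3$ in the core, together with one pairwise factor for each maximal chain of nodes of degree $2$ that is attached to variables at both ends. Every edge of $\Sk$ has an endpoint of degree at least $3$.

\subsection{Reductions}

\begin{defn}[Reduction]\label{reduction}
A \emph{reduction with $k$ parameters} consists of a continuous map $\rho:\Ham\to\R^k$, a compact metric space $Y$, arbitrary subsets $Y_\theta\subseteq Y$ for $\theta\in\R^k$, and a continuous map $\psi:\Ham\times Y\to\LL(\A)$. It \emph{recovers the critical points} if $\psi(H,Y_{\rho(H)})=\Crit(H)$ for all $H$. It \emph{recovers a minimum} if $\psi(H,Y_{\rho(H)})$ is a nonempty subset of $\Min(H)$ for all $H$.
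\end{defn}

Here $Y_\theta$ is the solution set of the reduced problem. Nothing is assumed about how it depends on $\theta$, and the decoder $\psi$ sees all of $H$. The retraction of \cite{SPB} is a reduction of both kinds: $\rho(H)$ is the modified Hamiltonian on the core, $Y$ is the local polytope of the core, $Y_\theta$ is the set of critical points or of minima, and $\psi$ restores the deleted beliefs.

\begin{prop}\label{upper}
There are reductions with $\kappa(q)$ parameters that recover the critical points and the full set of minima, respectively.
\end{prop}

\begin{proof}
The skeleton is obtained from $\Gamma$ by contractions as in Lemma~\ref{contract}(1). Each remaining variable then carries a positive weight $w$. Moving $w/\mu$ into an adjacent factor turns it into a copy node and changes neither beliefs nor values. Let $\rho(H)$ list the $\kappa(q)$ entries of the resulting model.

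Let $Y$ be the polytope of consistent beliefs on $\Sk$. Let $Y_\theta$ consist of the beliefs of all fixed points of the model $\theta$, or of those of maximal value. Each node of $\Sk$ comes from a subtree of $\Gamma$. Define $\psi$ by multiplying the belief at that node by the Gibbs law of the subtree, conditioned on the states of its outgoing edges, and taking marginals. This map is continuous because the factors are positive. It inverts the bijection of Lemma~\ref{contract} because Belief Propagation is exact on trees.
\end{proof}

Conversely, models on the skeleton can be lifted to $\Gamma$.

\begin{lem}\label{lift}
Near any model $f^0$ on $\Sk$ there is a continuous map $f\mapsto H(f)\in\Ham$ such that the network of $H(f)$ contracts to $f$. For each $f$ and each factor $a$ of $\Sk$, the tensor $Z_a^{-1}\bigotimes_{e\in\partial a}n_e$ of incoming messages at a fixed point is a linear function of the corresponding critical point of $BT_{H(f)}$.
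\end{lem}

\begin{proof}
Make every variable a copy node. Let the factors outside the core be $1$, and let no factor depend on a variable outside the core. Write $\Pi u=\int u\,d\mu$, and give each merged pairwise factor the positive kernel of $M=(1-\delta)\mathrm{Id}+\delta\Pi$. If $l_e$ such factors were merged into $a$ along $e$, give $a$ the function obtained from $f_a$ by applying $M^{-l_e}$ in each slot $e$. For small $\delta>0$ this function is positive for all $f$ near $f^0$. The belief at $a$ is the entrywise product of a fixed positive tensor with $Z_a^{-1}\bigotimes_eM^{l_e}n_e$, and $M$ is invertible.
\end{proof}

\section{Minima and Critical Points near a circle of minima}

\begin{defn}[Nondegenerate circle]
We say that $\Min(H)$ is a \emph{nondegenerate circle} if it is the image of an analytic embedding $\tau\mapsto Q(\tau)$ of $\R/2\pi\Z$ along which the Hessian of $BT_H$ has a kernel of dimension one.
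\end{defn}

Such a circle has a tubular neighborhood made of small flat normal discs, on each of which the Hessian is positive definite.

\begin{lem}\label{stable}
Let $\Min(H^0)$ be a nondegenerate circle $Q^0(\tau)$. Let $Q(\tau)$ be an analytic closed curve in $\Crit(H)$. If $H$ is close enough to $H^0$, and $Q$ is close enough to $Q^0$ in $C^1$, then $\Min(H)$ is the nondegenerate circle $Q(\tau)$.
\end{lem}

\begin{proof}
For $H$ near $H^0$, all global minima lie in the tube and the Hessian remains positive definite on each disc. Each disc therefore contains at most one critical point. The curve $Q$ is embedded and meets every disc, so it is the whole critical set in the tube. Finally, $BT_H$ is constant along a curve of critical points.
\end{proof}

\begin{prop}\label{lower}
Suppose that $\Min(H_0)$ is a nondegenerate circle whose affine hull has dimension $D$. A reduction with $k$ parameters has $k\ge D$ if it recovers a minimum, and $k\ge D-1$ if it recovers the critical points.
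\end{prop}

\begin{proof}
Choose a $D$-dimensional space $W$ of linear forms in which only $0$ is constant on the circle $Q(\tau)$. We use the Borsuk--Ulam theorem: a continuous map from the sphere $S^n$ to $\R^k$, with $k\le n$, identifies two antipodal points.

\medskip\noindent\underline{First part: minima.}
Suppose $k<D$. For each $\varepsilon>0$ there is a unit vector $\ell_\varepsilon\in W$ with $\rho(H_0+\varepsilon\ell_\varepsilon)=\rho(H_0-\varepsilon\ell_\varepsilon)$. Take $y_\varepsilon$ in the common solution set, and put $Q^\pm_\varepsilon=\psi(H_0\pm\varepsilon\ell_\varepsilon,y_\varepsilon)$. These points minimize $BT_{H_0}\pm\varepsilon\ell_\varepsilon$, while $Q(\tau)$ minimizes $BT_{H_0}$. Hence
\[
\ell_\varepsilon(Q^+_\varepsilon)\le\ell_\varepsilon(Q(\tau))\le\ell_\varepsilon(Q^-_\varepsilon)\qquad\text{for all }\tau.
\]
Along a sequence $\varepsilon\to0$ we have $\ell_\varepsilon\to\ell\neq0$ and $y_\varepsilon\to y$. Both $Q^\pm_\varepsilon$ then tend to $\psi(H_0,y)$. So $\ell$ is constant on the circle, a contradiction.

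\medskip\noindent\underline{Second part: critical points.}
The functions $\ell(Q'(\tau))$, $\ell\in W$, form a $D$-dimensional space of analytic functions. Their Wronskian is nonzero at some point. By Rolle's theorem and compactness of the unit sphere of $W$, on a small open interval $J$ around that point every nonzero function in the space has at most $D-1$ zeros, counted with multiplicity. Thus for $u=(u_1<\dots<u_{D-1})$ in $J^{D-1}$ there is $\ell_u\in W$ such that the zeros of $\ell_u(Q'(\tau))$ in $J$ are exactly the $u_j$, all simple. Cramer's rule gives a choice that is continuous in $u$.

Restrict $u$ to a small closed ball of such tuples. By the implicit function theorem, the restriction of $BT_{H_0}+\varepsilon\ell_u$ to the normal disc at $\tau$ has a unique critical point, at distance $O(\varepsilon)$ from $Q(\tau)$. It is critical in $\LL(\A)^\circ$ exactly when the derivative of its free energy in $\tau$ vanishes. This derivative is
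\begin{equation}\label{reduced}
\varepsilon\,\ell_u(Q'(\tau))+O(\varepsilon^2),
\end{equation}
uniformly in $u$ and $\tau$.

Suppose $k\le D-2$. The boundary of the ball is a sphere $S^{D-2}$, so it has antipodal points $u^\varepsilon,v^\varepsilon$ with $\rho(H_0+\varepsilon\ell_{u^\varepsilon})=\rho(H_0+\varepsilon\ell_{v^\varepsilon})$. Along a sequence $\varepsilon\to0$ they converge to antipodal points $u\ne v$. Since $\psi$ is continuous and $Y$ is compact, the Hausdorff distance between the two critical sets tends to $0$. By \eqref{reduced} and simplicity of the zeros, each $Q(u_j)$ is a limit of points of the first critical set. It is therefore a limit of points of the second, and \eqref{reduced} gives $\ell_v(Q'(u_j))=0$. Hence $u=v$, a contradiction.
\end{proof}

\section{A circle of minima with a large affine hull}

In this section we work on the skeleton, whose degrees are at most $\Delta$. The letter $C$ denotes constants that depend only on $\Delta$. Let $q\ge8$ and write $E=\frac{2\pi}7(\Z/7\Z)\sqcup\Omega$. We call the first part the \emph{clock}. Let $\mu$ be uniform on each part, with total mass $\omega=199/200$ on the clock.

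For an edge $e=ia$, we write $m_e$ for the message from $a$ to $i$, and
$n_e=\prod_{e'\in\partial i\setminus e}m_{e'}$ for the message from $i$ to $a$.

\begin{defn}[Rotating model]
A \emph{rotating model} is a model $f$ with positive vectors $m_e(\tau)$, whose entries are trigonometric polynomials in $\tau$, and constants $c_e>0$ such that
\begin{equation}\label{rotating}
T_a\big(\,\cdot\,,(n_{e'}(\tau))_{e'\in\partial a\setminus e}\big)=c_e\,m_e(\tau)
\qquad\text{for all }\tau\text{ and all }e=ia.
\end{equation}
It comes with a set $\Omega_i\subseteq\Omega$ of \emph{free states} at each variable: for every $e=ia$, we require that $m_e(\tau)=1$ on $\Omega_i$, and that $f_a$ be unchanged when its coordinate $e$ moves within $\Omega_i$.
\end{defn}

\subsection{A first circle}

The following computation is carried out in Appendix~\ref{appendix}.

\begin{lem}\label{clock}
Let $d\in\{3,4\}$ and $\alpha=(d-1)/d$. There is a positive semidefinite kernel $K$ on $E$ with positive entries and the following properties.
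\begin{enumerate}
\item $K(x,y)=1$ if $x$ or $y$ lies in $\Omega$. On the clock, $K-1$ is a linear combination of $\cos(x-y)$ and $\cos2(x-y)$.
\item The probability densities $p$ that maximize $\langle p^\alpha,Kp^\alpha\rangle$ are exactly the $g_\tau^d/\int g_\tau^d\,d\mu$, for $\tau\in\R/2\pi\Z$. Here $g_\tau>0$ equals $1$ on $\Omega$ and $\gamma(x-\tau)$ on the clock, where $\gamma$ is a trigonometric polynomial of degree at most $6/d$ with nonzero first harmonic. Moreover $Kg_\tau^{d-1}=\lambda g_\tau$, with $\lambda$ independent of $\tau$.
\item Modulo constants, the operator $P\xi=K(g_\tau^{d-1}\xi)/(\lambda g_\tau)$ is diagonalizable with spectrum in $[0,\frac1{d-1}]$, and $\frac1{d-1}$ is a simple eigenvalue.
\end{enumerate}
\end{lem}

The average over the clock of a trigonometric polynomial of degree at most $6$ is its constant term. In particular $\int g_\tau^d\,d\mu$ does not depend on $\tau$.

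\begin{prop}\label{base}
There is a rotating model $f^0$ with $\Omega_i=\Omega$ for all $i$, whose messages parametrize an embedded circle of fixed points of nullity one. These are exactly the fixed points of maximal value.
\end{prop}

\begin{proof}
Take a minimal connected subgraph $\Theta\subseteq\Sk$ with first Betti number $2$. It is a subdivision of a $d$-regular multigraph $G$, possibly with loops, which has either two vertices and $d=3$, or one vertex and $d=4$.

\medskip\noindent\underline{First part: the network on $G$.}
Put a copy node at each vertex of $G$ and a pairwise factor $K$ on each edge. At a fixed point, let $p_v$ and $p_{uv}$ be the densities of the beliefs, and let $\Lambda$ be the maximum in Lemma~\ref{clock}(2). The identity $\ln Z=-BT$, Jensen's inequality and the Cauchy--Schwarz inequality for $K$ give
\[
\ln Z=\sum_{uv}\int p_{uv}\ln\frac{K\,(p_u^\alpha\otimes p_v^\alpha)}{p_{uv}}\,d\mu^{\otimes2}
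\le\sum_{uv}\ln\langle p_u^\alpha,Kp_v^\alpha\rangle\le\sum_{uv}\ln\Lambda,
\]
where the sums run over the edges of $G$. Equality requires that each $p_v$ be a maximizer, and that $Kp_u^\alpha=Kp_v^\alpha$ and $p_{uv}\propto K\,(p_u^\alpha\otimes p_v^\alpha)$ on each edge. This says that all messages into copy nodes are proportional to one and the same $g_\tau$. Conversely, these messages form a fixed point that attains equality.

At such a point the linearized equations are $\xi_h=P\sum_{h'}\xi_{h'}$ modulo constants, where $h$ is a directed edge of $G$ and $h'$ runs over its $d-1$ non-backtracking predecessors. Decompose the $\xi_h$ into eigenvectors of $P$. For an eigenvalue below $1/(d-1)$, the coefficient of largest modulus must vanish. For the eigenvalue $1/(d-1)$, each coefficient is the average of its predecessors. Any two directed edges of $G$ are joined by a non-backtracking walk, so these coefficients are all equal. The nullity is one.

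\medskip\noindent\underline{Second part: the model on $\Sk$.}
Let $\Pi_\Omega$ be the operator that averages a vector over $\Omega$ and keeps its clock entries. On a path of $\Theta$ with $l+1$ edges that subdivides an edge of $G$, assign to one edge and to the $l$ others, respectively, the operators
\[
K_e=\Pi+(1-\delta)^{-l}(K-\Pi),\qquad K_e=\Pi+(1-\delta)(\Pi_\Omega-\Pi).
\]
They commute, their product along the path is $K$, and their kernels are positive for small $\delta>0$. Define
\[
f^0_a(x)=\int\prod_{e\in\partial a\cap\Theta}K_e(x_e,y)\,d\mu(y).
\]
By Lemma~\ref{contract}(2) we may delete the edges outside $\Theta$, and the isolated nodes contribute $1$ to the value. Consider the network with a copy node at every node of $\Theta$ and a pairwise factor $K_e$ on every edge. It contracts both to what remains of $f^0$ and to the network on $G$. This proves the claims on values and nullities.

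It remains to check that the model is rotating. Call a vector depending on $\tau$ \emph{covariant} if it is a fixed trigonometric polynomial of degree at most $4$ in $x-\tau$ on the clock, and a constant independent of $\tau$ on $\Omega$. The vector $g_\tau^{d-1}$ is covariant, and each $K_e$ preserves covariance. So the messages along $\Theta$ can be normalized to $1$ on $\Omega$ by scalars independent of $\tau$. Outside $\Theta$ take $m_e=1$. The only other scalars in \eqref{rotating} are integrals of the product of all messages entering a copy node. Each is $1$ or a fixed multiple of $\int g_\tau^d\,d\mu$, so the $c_e$ are constant.
\end{proof}

\subsection{Writing on free states}

A function $p(\tau)$ is \emph{readable} at $e=ia$ if $p(\tau)=\langle\ell,n_e(\tau)\rangle$ for a fixed vector $\ell$ that vanishes on $\Omega_i$. We remove one state from each $\Omega_i$ at the outset, so that $1$ is readable everywhere.

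Let $\varphi$ be supported in a set $B\subseteq\Omega_i$. Let $p=\prod_{e'\in\partial a\setminus e}p_{e'}$, where $p_{e'}$ is read at $e'$ by $\ell_{e'}$. To \emph{write} $p\varphi$ on $e$ is to make the changes
\[
f_a\ \longmapsto\ f_a+\varepsilon c_e\,\varphi\otimes\bigotimes_{e'\in\partial a\setminus e}\ell_{e'},
\qquad m_e\ \longmapsto\ m_e+\varepsilon p\varphi .
\]
An \emph{operation on $B$} consists of finitely many simultaneous writings on edges at $i$, with a common $\varepsilon>0$, after which $B$ is removed from $\Omega_i$. Messages change only on $B$, so readable functions remain readable.

Let $(\varphi_{e,\nu})_\nu$ be the vectors written on $e$. Their \emph{moments} are the sums $\sum_{x}\prod_{e\in U}\varphi_{e,\nu_e}(x)$, for nonempty $U\subseteq\partial i$ and any choice of indices $(\nu_e)_{e\in U}$.

\begin{lem}\label{write}
For all small $\varepsilon$, an operation yields a rotating model if the following hold for each $e\in\partial i$.
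\begin{enumerate}
\item[(a)] The integral $\int n_e\,d\mu$ is unchanged.
\item[(b)] For each slot $e'\ne e$, the sum of the tensors written on $e$ vanishes when contracted with the new messages in all slots except $e'$.
\end{enumerate}
Both conditions hold if all moments vanish.
\end{lem}

\begin{proof}
The old factors are constant on $B$ in each slot at $i$. By (a), their contributions to \eqref{rotating} are unchanged. By (b), the tensors written on $e$ contribute only to the equation for $e$, to which they add $c_e$ times the change in $m_e$. Positivity holds for small $\varepsilon$. In every slot the new tensors vanish on the states that remain free.

For the last claim, expand the new $n_e=\prod_{e'\ne e}m_{e'}$ on $B$. The change in $\int n_e\,d\mu$ and the numbers $\langle\varphi_{e,\nu},n_e\rangle$ are linear combinations of moments.
\end{proof}

\begin{lem}\label{cancel}
A family $(\varphi_{e,\nu})$ on a finite set, with $n$ nonzero moments, extends to at most $2^\Delta n$ further states so that all moments vanish.
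\end{lem}

\begin{proof}
For a moment $c\neq0$ indexed by $(U,\nu)$, add the states $\sigma\in\{\pm1\}^U$ with $\prod_e\sigma_e=-\operatorname{sign}c$. On them set $\varphi_{e,\nu_e}=b\sigma_e$ for $e\in U$, where $b>0$ and $2^{|U|-1}b^{|U|}=|c|$. Set all other vectors to $0$ there. This cancels the given moment. It changes no other, since the product of the $\sigma_e$ over a nonempty proper subset of $U$ sums to zero.
\end{proof}

\subsection{Independent signals along a tour}

A walk is non-backtracking if consecutive edges are distinct. The next lemma carries a function two edges along such a walk and multiplies it on the way.

\begin{lem}\label{step}
Let $e,e',e''$ be a non-backtracking walk that starts at a variable and passes through a factor $a$ and then a variable $i$. Suppose that $p$ is readable at $e$ and $p'$ is readable everywhere. An operation on four states of $i$ makes $pp'$ readable at $e''$.
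\end{lem}

\begin{proof}
Identify the four states with $(\sigma_1,\sigma_2)\in\{\pm1\}^2$. If $d(a)\ge3$, write $pp'\sigma_1$ on $e'$, reading $p'$ at a third edge of $a$. Otherwise $d(i)\ge3$, and we write $p\sigma_1$ on $e'$ and $p'\sigma_2$ on an edge of $i$ other than $e',e''$. All moments vanish. On the four states, $n_{e''}$ equals $1+\varepsilon pp'\sigma_1$ or $(1+\varepsilon p\sigma_1)(1+\varepsilon p'\sigma_2)$. Pair it with $\sigma_1$ or with $\sigma_1\sigma_2$, respectively.
\end{proof}

\begin{lem}\label{tour}
There is a closed non-backtracking walk in $\Sk$ that contains every non-backtracking walk of length $4$ and uses each edge at most $C$ times.
\end{lem}

\begin{proof}
Form a directed graph whose vertices are the non-backtracking walks of length $3$. Its arcs are those of length $4$, each going from its first three edges to its last three. It is strongly connected, because any two directed edges are joined by a non-backtracking walk in a connected multigraph of minimum degree at least $2$ that is not a cycle \cite{KS}.

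Give a walk the weight $\prod_v(d(v)-1)^{-1}$, over its interior nodes. The arcs entering a vertex, and the arcs leaving it, have total weight equal to the weight of that vertex. Repeat each arc $(\Delta!)^3$ times its weight, and take an Euler circuit. The arcs beginning with a given directed edge have total weight $1$, so the resulting closed walk uses that directed edge $(\Delta!)^3$ times.
\end{proof}

Applying Lemma~\ref{step} with $p'=1$ around this closed walk makes a function that is readable at one edge readable everywhere. We call this a \emph{broadcast}. It uses at most $C$ states of each variable.

Let $e_1,\dots,e_{2N}$ be the walk that goes twice around, starting at a variable. Every non-backtracking walk of length $4$ that starts at a variable appears as $e_{2k-1},e_{2k},e_{2k+1},e_{2k+2}$ for some \emph{position} $1\le k<N$. Let $i_k$ be its middle node, which is a variable.

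In the model $f^0$, some clock entry $t(\tau)$ of some $n_e$ is nonconstant. Broadcast it, and put $t_j=t^{(2N-1)^j}$. \emph{Stage $j$} begins with $t_j$ readable everywhere and proceeds as follows.
\begin{itemize}
\item Multiply by $t_j$ along the walk, so that $t_j^k$ is readable at $e_{2k-1}$ for $1\le k\le N$. Broadcast $t_j^N$.
\item Starting from $t_j^N$ at $e_{2N}$, multiply by $t_j$ along the reversed walk, so that $t_j^{2N-k}$ is readable at $e_{2k}$. Broadcast $t_j^{2N-1}=t_{j+1}$.
\end{itemize}
A stage uses at most $C$ states of each variable. For each position $k$ it provides two \emph{signals},
\begin{equation}\label{signals}
z=t_j^k\ \text{ readable at }e_{2k-1},\qquad w=t_j^{2N-1-k}\ \text{ readable at }e_{2k+2},
\end{equation}
whose product $zw=t_{j+1}$ is readable everywhere. The signals of stage $j$ are $t_j^1,\dots,t_j^{2N-2}$, each occurring once. Expansions in base $2N-1$ are unique and $t$ takes infinitely many values. Therefore
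\begin{equation}\label{independent}
\text{the products of at most one signal from each stage are linearly independent.}
\end{equation}

\subsection{Filling the alphabet}

\begin{prop}\label{fill}
For $q\ge C$ there are rotating models whose factors are arbitrarily close to $f^0$ and whose messages are arbitrarily $C^1$-close to those of $f^0$, with the following property. The entries of the tensors $\bigotimes_{e\in\partial a}n_e(\tau)$, over all factors $a$ of $\Sk$, span a space of functions of dimension at least $(1-Cq^{-1/3})\kappa(q)$ modulo constants.
\end{prop}

\begin{proof}
Let $s$ be a power of $2$ with $q^{1/3}\le s<2q^{1/3}$, and let $R$ be an integer to be fixed below. Run $R(3s+\Delta)$ stages, and divide them into $R$ batches of equal size. For each variable $i$ and each $r\le R$ we perform one more operation, using only signals of batch $r$ at positions $k$ with $i_k=i$. It will make a set $\mathcal P_{e,r}$ of $s^2$ functions readable at each $e\in\partial i$.

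\medskip\noindent\underline{First case: $d(i)\ge3$.}
Let $V$ be the group $(\Z/2\Z)^{\log_2s}$, and identify $s^2$ free states with the pairs $(x,y)\in V^2$. Choose three edges at $i$. Assign to them the vectors $\chi(x)$, $\chi(y)$ and $\chi(x+y)$, respectively, where $\chi$ runs over all characters of $V$. Assign the single vector $1$ to each other edge.

A moment is nonzero only if all its characters are trivial, or if it involves the same character on all three chosen edges. There are thus at most $Cs$ nonzero moments, and Lemma~\ref{cancel} cancels them with $Cs$ further states. For each vector $\varphi$ assigned to $e$, take a separate stage of the batch and a position with $e_{2k}=e$, and write $z\varphi$ on $e$, with $z$ as in \eqref{signals}. Lemma~\ref{write} applies.

At the state $(x,y)$, the messages on the three chosen edges are now of the form $X_x$, $Y_y$ and $W_{x+y}$, and the message on each other edge is a scalar $U_e$. The character table is invertible, so these quantities are obtained from the signals used by an invertible affine change of variables. Let $\mathcal P_{e,r}$ consist of the entries $n_e(x,y)$. Each is the monomial in $X,Y,W,U$ that omits the message of $e$. It determines $e$. It also determines $(x,y)$, since at least two of $x$, $y$, $x+y$ occur in it.

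\medskip\noindent\underline{Second case: $d(i)=2$.}
Let $\partial i=\{e,e^*\}$. The factors at both edges have degree at least $3$. Hence there are two non-backtracking walks of length $4$ with middle edges $e,e^*$, with different first edges and different last edges. From $2s$ separate stages, take pairs of signals $(z_u,w_u)$ at a position of the first walk and $(z'_v,w'_v)$ at a position of the second, for $1\le u,v\le s$. Put
\[
z_0=z_0'=1,\qquad w_0=-\sum_{u\ge1}z_uw_u,\qquad w_0'=-\sum_{v\ge1}z'_vw'_v.
\]
These four functions are readable everywhere, and
\begin{equation}\label{orthogonal}
\sum_{u=0}^sz_uw_u=\sum_{v=0}^sz'_vw'_v=0.
\end{equation}
On $(s+1)^2+1$ free states choose orthonormal vectors $\varphi_{uv}$, $0\le u,v\le s$, of integral zero. Write all the $z_uz'_v\varphi_{uv}$ on $e$ and all the $w_uw'_v\varphi_{uv}$ on $e^*$.

Condition (a) of Lemma~\ref{write} is clear. For (b), let $\ell_u$ and $\ell'_v$ read $z_u$ and $z'_v$. Since $n_e=m_{e^*}$, we have $\langle\varphi_{uv},n_e\rangle=\varepsilon w_uw'_v$. Contracting the tensor written on $e$ with $n_e$ therefore leaves a multiple of
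\[
\Big(\sum_uw_u\ell_u\Big)\otimes\Big(\sum_vw'_v\ell'_v\Big),
\]
tensored with vectors that read $1$. When all slots but one are filled, at least one of these two vectors is paired with its message, and \eqref{orthogonal} gives zero. The same argument applies to $e^*$. We take $\mathcal P_{e,r}=\{w_uw'_v\}_{u,v\ge1}$ and $\mathcal P_{e^*,r}=\{z_uz'_v\}_{u,v\ge1}$.

\medskip\noindent\underline{Independence.}
For each factor $a$, each injective map $r:\partial a\to\{1,\dots,R\}$, and each choice of $p_e\in\mathcal P_{e,r(e)}$, consider the product $\prod_{e\in\partial a}p_e$. It is a linear function of $\bigotimes_{e\in\partial a}n_e$.

First regard the signals as indeterminates. Different pairs $(i,r)$ use disjoint sets of them. After the affine changes of the first case, each $p_e$ is a nonconstant monomial in the indeterminates of its own pair, and determines $e$. The products are therefore distinct nonconstant monomials, and are linearly independent modulo constants. Because $r$ is injective, each term of their expansions in the original signals contains at most one signal from each stage. By \eqref{independent}, they remain independent modulo constants as functions of $\tau$.

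\medskip\noindent\underline{Counting.}
Each variable has used at most $8+R(s^2+C_1s)$ states, with $C_1$ depending only on $\Delta$. Take $R=\lfloor(q-8)/(s^2+C_1s)\rfloor$. Then $(R-\Delta)s^2\ge(1-Cq^{-1/3})q$, so for $q\ge C$ the number of products is at least
\[
\sum_a\big((R-\Delta)s^2\big)^{d(a)}\ge(1-Cq^{-1/3})\kappa(q).
\]
There are finitely many operations, and the $\varepsilon$ of each can be chosen as small as we wish once the previous ones are fixed. The total change in the factors and messages is thus arbitrarily small.
\end{proof}

\section{The main result: optimality of the reduction to the skeleton}

\begin{thm}\label{main}
For every $\Delta$ there is a constant $C$ with the following property. Let $\mathcal H$ be a connected hypergraph with $\beta\ge2$ whose core has all degrees at most $\Delta$, and let the variables take $q\ge C^3$ values.
\begin{enumerate}
\item There are strictly positive factors for which the global minima of the Bethe free energy form a nondegenerate circle whose affine hull has dimension at least $(1-Cq^{-1/3})\kappa(q)$.
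\item The least number $k$ of parameters of a reduction that recovers the critical points satisfies
\[
(1-Cq^{-1/3})\,\kappa(q)\ \le\ k\ \le\ \kappa(q).
\]
The same bounds hold for reductions that recover a minimum.
\end{enumerate}
\end{thm}

\begin{proof}
Lift the model $f^0$ of Proposition~\ref{base} by Lemma~\ref{lift}. By Lemmas~\ref{contract} and~\ref{hessian}, $\Min(H(f^0))$ is a nondegenerate circle. Let $f$ be a rotating model from Proposition~\ref{fill}, close enough to $f^0$. Its messages give an analytic closed curve $Q(\tau)$ in $\Crit(H(f))$. By Lemma~\ref{stable}, this curve is $\Min(H(f))$ and is a nondegenerate circle.

On each edge $e=ia$ of $\Sk$ we have $Z_e=Z_i$ and $Z_a=c_eZ_i$. Since $\Sk$ is connected, all these normalizers are constant multiples of one positive function $\zeta(\tau)$, and $Z$ is a constant multiple of $\zeta^{1-\beta}$. The value $Z$ is constant on the circle and $\beta\ne1$, so every $Z_a$ is constant. By Lemma~\ref{lift}, the entries of $\bigotimes_{e\in\partial a}n_e(\tau)$ are then linear functions of $Q(\tau)$. Proposition~\ref{fill} now gives (1).

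Part (2) follows from (1) and Propositions~\ref{upper} and~\ref{lower}. The loss of one parameter for critical points is absorbed into $C$, since $\kappa(q)\ge q^2$.
\end{proof}

\begin{cor}\label{posets}
Under the hypotheses of Theorem~\ref{main}, let $\B$ be any finite poset of regions, with chains of any length and any finite alphabets. Let $H\mapsto\widetilde H$ be a continuous map to the Hamiltonians on $\B$, and let $\psi:\Ham\times\LL(\B)\to\LL(\A)$ be continuous. Suppose that $\psi(H,\cdot)$ always maps the critical points of the generalized Bethe free energy $BT_{\B,\widetilde H}$ onto $\Crit(H)$, or always maps its minima into $\Min(H)$. Then
\[
\dim\LL(\B)\ge(1-Cq^{-1/3})\,\kappa(q).
\]
\end{cor}

\begin{proof}
The free energy $BT_{\B,\widetilde H}$ depends on $\widetilde H$ only through an affine function on $\LL(\B)$, whose constant term is irrelevant. Its linear part defines a reduction with $\dim\LL(\B)$ parameters.
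\end{proof}

If all variables of the core, or all its factors, have degree at least $3$, then the skeleton is the core. In that case the reduction of \cite{SPB}, with the deleted variables summed out, is itself asymptotically optimal. If moreover $\Gamma$ has no leaves, then $\dim\LL(\A)\le\kappa(q)$, and the circle of minima spans all but a fraction $Cq^{-1/3}$ of the dimensions of the local polytope.

\begin{rem}
The optimal size is not determined by the number of cycles. The graph $K_4$ and three triangles sharing a vertex both have $\beta=3$, but $\kappa(q)$ is $6q^2$ for the first and $3q^2$ for the second. Suppose pairwise models on $K_4$ with $q$ states are transferred, as in Corollary~\ref{posets}, to the three triangles with $q'$ states. Composing with Proposition~\ref{upper} gives $q'\ge(\sqrt2-o(1))q$. So for large fixed alphabets, the continuous invariance of \cite{SPB} does not extend from homotopy equivalence of posets to homotopy equivalence of their geometric realizations.
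\end{rem}

\begin{rem}
The first part of the proof of Proposition~\ref{lower} applies to any set of minima. With Proposition~\ref{upper}, it shows that the affine hull of $\Min(H)$ never has dimension above $\kappa(q)$, so Theorem~\ref{main}(1) is also asymptotically sharp. We do not claim that the exponent $1/3$ is optimal, and the theorem says nothing about small alphabets. For binary pairwise models, circles of fixed points do not exist \cite[Theorem A]{Wfinite}.
\end{rem}

\begin{thebibliography}{99}

\bibitem{DHM} R.~A. DeVore, R.~Howard and C.~Micchelli. Optimal nonlinear approximation. \emph{Manuscripta Mathematica}, 63:469--478, 1989.

\bibitem{GSV} A.~Galanis, D.~\v{S}tefankovi\v{c} and E.~Vigoda. Inapproximability for antiferromagnetic spin systems in the tree nonuniqueness region. \emph{Journal of the ACM}, 62(6), 2015.

\bibitem{Heskes} T.~Heskes. On the uniqueness of loopy belief propagation fixed points. \emph{Neural Computation}, 16:2379--2413, 2004.

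\bibitem{KS} M.~Kotani and T.~Sunada. Zeta functions of finite graphs. \emph{Journal of Mathematical Sciences, University of Tokyo}, 7:7--25, 2000.

\bibitem{MSP} M.~Montes and G.~Sergeant-Perthuis. Reduction of probabilistic chemical reaction networks. arXiv:2606.27737, 2026.

\bibitem{Peltre} O.~Peltre. Message-passing algorithms and homology. arXiv:2009.11631, 2020.

\bibitem{SPB} G.~Sergeant-Perthuis and L.~Boitel. Minima and critical points of the Bethe free energy are invariant under deformation retractions of factor graphs. arXiv preprint, October 2025.

\bibitem{Stong} R.~E. Stong. Finite topological spaces. \emph{Transactions of the American Mathematical Society}, 123:325--340, 1966.

\bibitem{Wcount} Y.~Watanabe. Counting the fixed points of binary belief propagation: generic degree, syzygies, and real solutions. arXiv:2610.36964, 2026.

\bibitem{Wfinite} Y.~Watanabe. Binary belief propagation fixed points: finiteness, rigidity, and topological complexity. arXiv:2611.11713, 2026.

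\bibitem{WF} Y.~Watanabe and K.~Fukumizu. Graph zeta function in the Bethe free energy and loopy belief propagation. In \emph{Advances in Neural Information Processing Systems 22}, 2009.

\bibitem{Welling} M.~Welling. On the choice of regions for generalized belief propagation. In \emph{Uncertainty in Artificial Intelligence}, 2004.

\bibitem{YFW} J.~S. Yedidia, W.~T. Freeman and Y.~Weiss. Constructing free-energy approximations and generalized belief propagation algorithms. \emph{IEEE Transactions on Information Theory}, 51(7):2282--2312, 2005.

\end{thebibliography}

\appendix

\section{The clock kernel}\label{appendix}

\begin{proof}[Proof of Lemma~\ref{clock}]
Let $(k_1,k_2)=(\frac7{10},\frac14)$ if $d=3$, and $(k_1,k_2)=(\frac25,0)$ if $d=4$. For $x,y$ in the clock, set
\[
K(x,y)=1+\frac2\omega\big(k_1\cos(x-y)+k_2\cos2(x-y)\big),
\]
and set $K=1$ elsewhere. This kernel is positive semidefinite and satisfies (1). With $c=\cos(x-y)$, the number $\omega K(x,y)$ is $(c+0.7)^2+\omega-0.99$ for $d=3$ and $\omega+0.8c$ for $d=4$. Both are positive.

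\medskip\noindent\underline{The maximizers.}
Since $K$ has positive entries, a maximizer $p$ gives a maximizer $\phi=p^\alpha$ of $\langle\phi,K\phi\rangle/\|\phi\|_{1/\alpha}^2$ over all nonzero real vectors. By Lagrange multipliers, $K\phi\propto\phi^{1/(d-1)}$. Hence $p\propto g^d$, where
\begin{equation}\label{eigen}
Kg^{d-1}=\lambda g,\qquad\int g\,d\mu=1.
\end{equation}
As $g$ lies in the range of $K$, it equals $1$ on $\Omega$ and $1+2\operatorname{Re}(ue^{\mathrm ix}+ve^{2\mathrm ix})$ on the clock, with $u,v\in\mathbb C$, and $v=0$ if $d=4$. All the clock averages below involve degrees at most $6$.

For $d=3$, equation \eqref{eigen} reads
\[
\lambda=1+2\omega(|u|^2+|v|^2),\qquad \lambda u=\tfrac75(u+\bar uv),\qquad \lambda v=\tfrac14(2v+u^2).
\]
Since $\lambda\ge1$, the last equation gives $v=u^2/(4\lambda-2)$. If $u=0$, then $g=1$. Otherwise put $y=|v|$. The system becomes
\[
\lambda=\tfrac75(1+y),\qquad |u|^2=y(4\lambda-2),\qquad 2+7y=\omega(36y+66y^2).
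\]
The quadratic has exactly one positive root, and the argument of $u$ is free. As $\omega\le1$, the root satisfies $(33y-2)(2y+1)\ge0$, so $\lambda\ge49/33$. These solutions are positive because $\lambda g=Kg^2$.

For $d=4$, equation \eqref{eigen} reads
\[
\lambda=1+6\omega|u|^2,\qquad\lambda u=\tfrac65u(1+|u|^2).
\]
Either $g=1$, or $|u|^2=1/(30\omega-6)<1/8$ with a free argument. These solutions are positive because $2|u|<1$.

In both cases the solutions are $1$ and one circle $g_\tau$ of the stated form. The objective on the circle is $\lambda(\int g_\tau^d\,d\mu)^{1-2\alpha}$, which does not depend on $\tau$. To exclude $g=1$, let $h=\cos x$ on the clock and $h=0$ on $\Omega$. For $\phi=1+\eta h$,
\[
\frac{\langle\phi,K\phi\rangle}{\|\phi\|_{1/\alpha}^2}
=1+\Big(k_1-\frac1{d-1}\Big)\eta^2\langle h,h\rangle+O(\eta^3),
\]
and $k_1>1/(d-1)$. This proves (2).

\medskip\noindent\underline{The spectrum.}
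The operator $P$ is self-adjoint and positive semidefinite on $L^2(g_\tau^d\mu)$, and it fixes constants. Differentiating \eqref{eigen} in $\tau$ shows that $\partial_\tau\ln g_\tau$ is an eigenvector with eigenvalue $1/(d-1)$. It therefore suffices to show that $\operatorname{tr}P<1+2/(d-1)$. We have $\operatorname{tr}P=\lambda^{-1}\int K(x,x)g_\tau(x)^{d-2}\,d\mu(x)$. For $d=3$ and $d=4$, respectively, this gives
\[
\operatorname{tr}P=\frac{29}{10\lambda}\le\frac{957}{490}<2,
\qquad
\operatorname{tr}P\le\frac{9+18|u|^2}{6(1+|u|^2)}<\frac53,
\]
where the last inequality is equivalent to $|u|^2<1/8$. This proves (3).
\end{proof}

\end{document}
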